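# Clustering with Noisy Queries in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the query complexity of clustering with a faulty oracle depends on the number of rounds of adaptivity. There are $n$ elements in $k$ hidden clusters, and each same-cluster query is answered incorrectly with probability $(1-\delta)/2$. Mazumdar and Saha recover balanced clusters with $O(nk\log n/\delta^2)$ queries in one round. We prove that a second round does not improve this bound, and we give matching upper and lower bounds for every number $r$ of rounds.

When $k$ is a power of $n$, the answer is $\Theta(nk\log^{(j)}n/\delta^2)$, where $\log^{(j)}$ is the $j$-fold logarithm and $j$ is the largest integer with $j(j+1)/2\le r$. The complexity therefore drops at rounds $3,6,10,15,\dots$ and at no others. Reaching the fully adaptive optimum takes $(\frac12+o(1))(\log^*n)^2$ rounds, although the related best-arm problem needs only about $\log^*n$. The same round count holds for clusters of arbitrary sizes.

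## 1 Introduction

A set of $n$ elements is divided into $k$ hidden clusters, and an oracle tells us whether a given pair lies together. Each answer is wrong with probability $p<\frac12$, independently of the others, and asking again does not change it. Write $\delta=1-2p$.

Mazumdar and Saha [7] proved that $\Omega(nk/\delta^2)$ queries are necessary in this model. They also showed that $O(nk\log n/\delta^2)$ queries recover all sufficiently large clusters. For clusters of comparable size, their upper bound needs no adaptivity at all. We ask how far it can be improved when the queries are issued in $r$ batches.

**Crowdsourced Entity Resolution.** The main application in [7] is to have crowd workers decide which records describe the same entity. Questions posted together are answered in parallel. The number of queries thus measures the price of the task, and the number of rounds measures its duration.

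**Fully Adaptive Algorithms.** Several papers improved the computationally efficient algorithms of [7]; see [3, 5, 8, 9]. Xia and Huang [11] obtained $O(n(k+\log n)/\delta^2+\mathrm{poly}(k,1/\delta,\log n))$ queries and proved a lower bound of $\Omega(n\log n/\delta^2)$. At the other extreme, [7, Section 4] gives matching bounds of order $nk\log n/\delta^2$ for one round. We know of no earlier result that determines the complexity between these extremes.

**Rounds with a Perfect Oracle.** Black, Mazumdar and Saha [2] showed that, without noise and for constant $r$, the deterministic query complexity of learning an arbitrary partition is $\Theta(n^{1+1/(2^r-1)}k^{1-1/(2^r-1)})$. Our trade-off has a different cause. With a perfect oracle and large balanced clusters, one round on a random sample finds a representative of each cluster, and a second round finishes with $nk$ queries. The need for further rounds comes entirely from the noise.

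**Multi-Armed Bandits.** Placing one element among known clusters amounts to finding the one good arm among $k$. This view underlies [7, Lemma 1] and [11]. For constant error probability and fixed $r$, Agarwal, Agarwal, Assadi and Khanna [1] showed that the task takes $\Theta(k\log^{(r)}k/\delta^2)$ pulls. They also showed that $\Theta(\log^*k)$ rounds are needed to reach the optimum.

One might expect the same law for clustering. However, all $n$ elements must be placed correctly, and they share one budget. The relevant quantity is therefore the *expected* number of pulls at polynomially small error. Mannor and Tsitsiklis [6] determined this quantity for unlimited adaptivity. We show that it depends on $r$ in a different way.

**Contributions.** We study the following problem.

**Problem ($r$-round Query-Cluster).** The set $V=[n]$ is partitioned into unknown clusters $V_1,\dots,V_k$. Each pair $\{u,v\}$ has a fixed answer $\omega(u,v)\in\{\pm1\}$. The answers are independent, with mean $\delta$ inside a cluster and mean $-\delta$ across clusters. An algorithm knows $n$, $k$ and $p$. In each of $r$ rounds it chooses a set of pairs, using earlier answers and its own coins, and receives their answers. It then outputs a clustering.

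A clustering is *balanced* if $n/(2k)\le |V_i|\le 2n/k$ for all $i$. Throughout, we fix constants $\varepsilon,p_0>0$ and assume
$$p_0\le p<\tfrac12,\qquad 2\le k\le\delta^2n^{1-\varepsilon}.\tag{1}$$
The parameters $k$, $\delta$ and $r$ may vary with $n$. Hidden constants depend only on $\varepsilon$ and $p_0$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

Put $\log x=\max\{1,\ln x\}$. Superscripts in parentheses denote iteration, and $\log^*x$ is the least $j\ge1$ with $\log^{(j)}x=1$. Let $T_j=j(j+1)/2$, and define
$$\Lambda_r=\begin{cases}\log^{(j)}n&\text{if } r\in\{T_j,\,T_j+1\},\\ \log^{(j)}k&\text{if } T_j+2\le r<T_{j+1}.\end{cases}$$

| $r$ | 1, 2 | 3, 4 | 5 | 6, 7 | 8, 9 | 10, 11 | 12–14 |
|---|---|---|---|---|---|---|---|
| $\Lambda_r$ | $\log n$ | $\log^{(2)}n$ | $\log^{(2)}k$ | $\log^{(3)}n$ | $\log^{(3)}k$ | $\log^{(4)}n$ | $\log^{(4)}k$ |

Our main result is that, for every $r\ge1$, the $r$-round query complexity of balanced clustering is
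$$\Theta\Big(\frac{n\,(k\Lambda_r+\log n)}{\delta^2}\Big).$$

- *Lower Bound (Section 2).* The bound holds for all randomized algorithms, whatever their running time. Its main ingredient is a round-elimination lemma that removes a whole block of rounds at the price of one exponentiation of the budget.
- *Information-Theoretic Optimal Algorithm (Section 3.1).* We match the bound for every $r$. For $k\ge\log n$, it follows that $(\frac12+o(1))(\log^*n)^2$ rounds are necessary and sufficient for $O(nk/\delta^2)$ queries.
- *Computationally Efficient Algorithm (Section 3.2).* The same trade-off is attained in polynomial time when $k^3\log^2n\le\delta^2n$.
- *Arbitrary Cluster Sizes (Section 4).* With two more rounds, the same number of queries recovers all clusters of size $\Omega(\log n/\delta^2)$ in any clustering.

## 2 Lower bound for $r$-round algorithms

**Theorem 1.** *Every randomized $r$-round algorithm that recovers each balanced clustering with probability at least $\frac34$ makes $\Omega(n(k\Lambda_r+\log n)/\delta^2)$ queries in expectation on some balanced clustering.*

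Here is why triangular numbers appear. Suppose that $k$ is a power of $n$, and that an element can afford about $\log^{(j)}n$ queries per cluster. It takes $j$ rounds to narrow its candidates down to one. For a small fraction of the elements, the true cluster is discarded early, and this goes unnoticed until the $j$ rounds are over. These elements must start again. Being few, they can afford an exponentially larger budget, so their second attempt takes $j-1$ rounds. The total is $j+(j-1)+\dots+1$. The proof shows that no algorithm can overlap these attempts.

We first treat a single element.

**The search problem.** There are $k$ arms. A uniformly random arm $a^*$ is *good*, and the others are *bad*. Pulls return independent signs, with mean $\delta$ for the good arm and mean $-\delta$ for a bad arm. Each pull costs
$$\lambda=\ln\Big(1+\frac{\delta^2}{p(1-p)}\Big)\le\frac{2\delta^2}{p_0}.$$
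An algorithm makes finitely many pulls in each round and finally names an arm. Given a penalty $H\ge e$, its *loss* is
$$Z=\frac{\mathrm{cost}}{k}+H\cdot\mathbf 1\{\text{the named arm is not }a^*\},$$
and its *risk* is $\mathbb EZ$. Let $\beta_r(k,H)$ be the infimum of the risk over $r$-round algorithms. By fixing the coins, we may assume that an algorithm is deterministic.

Most of the work goes into the following lemma.

**Lemma 1.** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $H\ge e$ and $j\ge1$:*

*(a) $\beta_r(k,H)\ge\max\{1/100,\ (\ln H)/k\}$ for every $r$;*

*(b) $\beta_r(k,H)\ge c\log^{(j)}\min\{k,H\}$ if $r<T_{j+1}$;*

*(c) $\beta_r(k,H)\ge c\log^{(j)}H$ if $r\le T_j+1$.*

Let $P_a$ be the law of the transcript when $a^*=a$, and let $P=\frac1k\sum_aP_a$. As in [7], we compare these with the law $P_0$ under which every arm is bad.

Let $t_i(a)$ be the cost spent on arm $a$ in rounds $1,\dots,i$. It is determined by the first $i-1$ rounds. Let $L_i(a)$ be the likelihood ratio of $P_a$ to $P_0$ on the first $i$ rounds. Each pull of $a$ multiplies this ratio by a factor $\xi\in\{\frac{1-p}p,\frac p{1-p}\}$, and direct calculation gives
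$$\mathbb E_0\xi=1,\qquad \mathbb E_0\xi^2=\mathbb E_0\xi^{-1}=e^\lambda.$$
Conditioning on one round at a time, we obtain for $a\ne a'$
$$\mathbb E_0[L_i(a)L_i(a')]=\mathbb E_0\big[L_i(a)^2e^{-t_i(a)}\big]=\mathbb E_0\big[L_i(a)^{-1}e^{-t_i(a)}\big]=1.\tag{2}$$
By Jensen's inequality and symmetry, the KL divergence between a good pull and a bad pull is at most $\lambda$ in either direction.

We begin by showing that a cheap algorithm cannot tell, for several rounds, whether a good arm exists at all.

**Lemma 2.** *Let $b\ge1$ and $h\ge1$ satisfy $\exp^{(h)}(3\cdot10^4b)\le k$. If an algorithm always has cost at most $kb$, then the laws of its first $h$ rounds under $P$ and $P_0$ are within total variation distance $1/5$.*

*Proof.* Put $y_0=0$, $y_1=10^4b$, and $y_{i+1}=e^{2y_i}$ for $i\ge1$. Since $3y_{i+1}\le e^{3y_i}$ for $i\ge 1$, we have $e^{3y_h}\le\exp^{(h)}(3y_1)\le k$.

**Step 1: The good arm receives few pulls.** At most a fraction $b/y_i$ of the arms have $t_i(a)>y_i$. By Cauchy–Schwarz and (2),
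$$
\begin{aligned}
P\big(t_{i-1}(a^*)\le y_{i-1},\ t_i(a^*)>y_i\big)
&=\frac1k\sum_a\mathbb E_0\big[L_{i-1}(a)\mathbf 1\{t_{i-1}(a)\le y_{i-1}\}\mathbf 1\{t_i(a)>y_i\}\big]\\
&\le\sqrt{e^{y_{i-1}}\,b/y_i}.
\end{aligned}
$$
For $i=1$ this bound is $0.01$. For $i\ge2$ it is $\sqrt b\,e^{-y_{i-1}/2}$, and these terms sum to less than $0.001$. Hence $P(t_h(a^*)>y_h)\le0.011$.

**Step 2: A lightly pulled arm does not stand out.** Let
$$\tilde L=\frac1k\sum_aL_h(a)\mathbf 1\{t_h(a)\le y_h\}.$$
Step 1 gives $\mathbb E_0\tilde L\ge0.989$, and (2) gives $\mathbb E_0\tilde L^2\le1+e^{y_h}/k\le1.001$. Thus $\mathbb E_0(1-\tilde L)^2\le0.023$. Since $dP/dP_0\ge\tilde L$, the total variation distance is
$$\mathbb E_0(1-dP/dP_0)_+\le\mathbb E_0|1-\tilde L|\le\sqrt{0.023}<1/5.\qquad\square$$

The next lemma removes $h+1$ rounds at once.

**Lemma 3.** *Let $C=3\cdot10^5$ and $B\ge1$. Let $h\ge1$ satisfy either $h=1$ or $\exp^{(h)}(CB)\le k$. Suppose that an $r$-round algorithm on $k$ arms has risk at most $B$. Then, for the same penalty, some algorithm on $\lceil k/2\rceil$ arms with $\max\{0,r-h-1\}$ rounds has risk at most $e^{CB}$.*

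*Proof.* By adding empty rounds, we may assume $r\ge h+1$.

**Step 1: The first $h+1$ rounds can be cheap under $P_0$.** Let $\mathcal E$ be the event $\sum_at_{h+1}(a)\le10kB$. It is determined by the first $h$ rounds, and Markov's inequality gives $P(\mathcal E)\ge0.9$. We claim that
$$P_0(\mathcal E)\ge\pi:=e^{-3B}.$$

Suppose first that $\exp^{(h)}(CB)\le k$. Consider the algorithm that halts instead of starting a round that would take its cost above $10kB$. Its first $h$ rounds still determine whether $\mathcal E$ occurs. Lemma 2 with $b=10B$ gives $P_0(\mathcal E)\ge0.7\ge\pi$.

Suppose instead that $h=1$. The numbers $t_1(a)$ are deterministic and have average at most $B$. So at least half of the arms have $t_1(a)\le2B$, and one of these has $P_a(\mathcal E)\ge0.8$. For that arm, (2) gives
$$0.64\le\big(\mathbb E_0[L_1(a)\mathbf 1_{\mathcal E}]\big)^2\le e^{2B}P_0(\mathcal E).$$
This proves the claim.

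**Step 2: Half of the arms remain plausible.** Call an arm $a$ *suppressed* if $L_{h+1}(a)<\frac\pi8e^{-t_{h+1}(a)}$. By (2) and Markov's inequality, each arm is suppressed with $P_0$-probability at most $\pi/8$. So the $P_0$-probability that more than $k/4$ arms are suppressed is at most $\pi/2$.

On $\mathcal E$, at most $k/4$ arms have $t_{h+1}(a)>40B$. Therefore, with $P_0$-probability at least $\pi/2$, the transcript $\tau$ of the first $h+1$ rounds admits a set $A(\tau)$ of $\lceil k/2\rceil$ arms with
$$L_{h+1}(a)\ge\gamma:=\tfrac\pi8e^{-40B}\qquad\text{for all }a\in A(\tau).$$

**Step 3: Restarting from a fixed transcript.** Let $R(\tau,a)=\mathbb E_a[Z\mid\tau]$. Then
$$B\ge\mathbb E_0\Big[\frac1k\sum_aL_{h+1}(a)R(\tau,a)\Big].$$
Hence one of the transcripts from Step 2 satisfies
$$\frac1k\sum_{a\in A(\tau)}R(\tau,a)\le\frac{2B}{\pi\gamma}.$$

Fix this $\tau$. The new algorithm identifies its arms with $A(\tau)$ and continues the old algorithm from $\tau$. It simulates every arm outside $A(\tau)$ as a bad arm. Its loss is at most twice the old loss, since it has at least $k/2$ arms. Its risk is therefore at most
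$$\frac2{|A(\tau)|}\sum_{a\in A(\tau)}R(\tau,a)\le\frac{8B}{\pi\gamma}=64Be^{46B}\le e^{CB}.\qquad\square$$

*Proof of Lemma 1.* Part (a) follows from two standard arguments. Suppose that an algorithm has risk below $1/100$. Make it stop and guess before its cost exceeds $k/10$. It is still correct with probability at least $0.89$. However, $D(P_0\|P_a)\le\mathbb E_0t_r(a)$, whose average over $a$ is at most $1/10$. Pinsker's inequality then bounds the success probability by $1/k+\sqrt{1/20}<0.73$, a contradiction.

Next, let $e_a$ and $c_a$ be the error probability and expected cost of an algorithm under $P_a$. Let $\bar e$ and $\bar c$ be their averages. For $a'\neq a$ we have $D(P_a\|P_{a'})\le c_a$, so the Bretagnolle–Huber inequality gives $e_a+e_{a'}\ge\frac12e^{-c_a}$. Take $a'=a+1\bmod k$ and average. Jensen's inequality gives $\bar e\ge\frac14e^{-\bar c}$, so the risk is at least
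$$\frac1k\Big(\bar c+\frac H2e^{-\bar c}\Big)\ge\frac{1+\ln(H/2)}k\ge\frac{\ln H}k.$$

For (b) and (c), take any algorithm and let $B$ be the maximum of $1$ and its risk. By (a), the risk is at least $B/100$, so it suffices to bound $B$ from below. Put $B_0=B$, $B_{i+1}=e^{CB_i}$ and $k_i=\lceil k/2^i\rceil$. Induction gives
$$2CB_i\le\exp^{(i)}(2CB),\qquad \big(\exp^{(h)}x\big)^2\le\exp^{(h)}(2x)\quad(h\ge1,\ x\ge2).\tag{3}$$

Suppose that $\exp^{(d)}(2CB)\le k$ for some $d\ge1$. Then $k\ge4^{d+2}$, so $k_i\ge\sqrt k\ge2$ for $i\le d+1$. For $i<d$, (3) gives $\exp^{(d-i)}(CB_i)\le\sqrt k\le k_i$. We can therefore apply Lemma 3 with $h=d,d-1,\dots,1$ in turn. This removes up to
$$(d+1)+d+\dots+2=T_{d+1}-1$$
rounds and leaves an algorithm on $k_d$ arms with risk at most $B_d$. Note also that an algorithm with no rounds and at least two arms has risk at least $H/2$.

For (b), suppose that $2CB\le\log^{(j)}\min\{k,H\}$. Taking $d=j$ removes every round. Then (3) gives $H/2\le B_j\le H/(2C)$, a contradiction.

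For (c), part (a) already covers the case $j=1$, $k=2$. It also covers the case $j\ge2$, $k\le\sqrt{\ln H}$, since $\sqrt{\ln H}\ge\log^{(2)}H$. In the remaining cases, suppose that $4CB\le\log^{(j)}H$. If $j\ge2$, then (3) gives
$$\exp^{(j-1)}(2CB)\le\sqrt{\ln H}<k,$$
and taking $d=j-1$ leaves at most two rounds. If $j=1$, there are at most two rounds to begin with. One more application of Lemma 3, with $h=1$, removes them and leaves at least two arms. Again $H/2\le B_j\le H/(2C)$, a contradiction. $\square$

To return to clustering, we must allow an algorithm to move its budget between elements and to correlate their errors. The next lemma handles this without changing the number of rounds. Its supermartingale argument follows the method of Drucker's direct product theorem [4].

**Lemma 4.** *For any $r$-round algorithm that works jointly on $m$ independent copies of the search problem,*
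$$\mathbb E\Big[\mathbf 1\{\text{all }m\text{ answers are correct}\}\,e^{-(\text{total cost})/(kH)}\Big]\le\exp\Big(-\frac{m\,\beta_r(k,H)}{4H}\Big).$$

*Proof.* For one copy, let $\phi=\mathbf 1\{\text{correct}\}e^{-\mathrm{cost}/(kH)}$. Then $1-\phi\ge\min\{H,Z\}/(2H)$. If we make an algorithm stop and guess before its cost exceeds $kH$, its loss becomes at most $2\min\{H,Z\}$. Hence $\mathbb E\min\{H,Z\}\ge\beta_r/2$, and every single-copy algorithm satisfies $\mathbb E\phi\le1-\beta_r/(4H)$.

For an $i$-round transcript $\tau$ of one copy, let $v_i(\tau)$ be the supremum of $\mathbb E[\phi\mid\tau]$ over all continuations with $r-i$ further rounds.

Now fix the coins of the joint algorithm, and let $\tau_u^i$ be the transcript of copy $u$ after $i$ rounds. The likelihood of the joint transcript factors over the copies. Given that transcript, the good arms are therefore independent, each with the posterior determined by its own $\tau_u^i$. The pulls of the next round are fixed, so their outcomes in different copies are also conditionally independent.

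By the definition of $v_i$, the conditional mean of $v_{i+1}(\tau_u^{i+1})$ is at most $v_i(\tau_u^i)$. Thus $\prod_uv_i(\tau_u^i)$ is a supermartingale. After round $r$, the conditional mean of $\prod_u\phi_u$ is at most $\prod_uv_r(\tau_u^r)$. It follows that
$$\mathbb E\prod_u\phi_u\le v_0^m\le\Big(1-\frac{\beta_r}{4H}\Big)^m.\qquad\square$$

*Proof of Theorem 1.* Suppose that the expected number of queries is at most $Q$ on every balanced clustering. We may assume $Q\le nk\log n/\delta^2$, since otherwise there is nothing to prove. By (1), this gives $Q\le n^{2-\varepsilon}\log n$. We may also assume that no pair is queried twice. Stop the algorithm before it exceeds $8Q$ queries. It still succeeds with probability at least $5/8$ on every balanced clustering.

Give the elements independent uniform labels in $[k]$. Since $n/k\ge n^\varepsilon$, the resulting clustering is balanced with high probability. Independently, choose a uniformly random set $U$ of $m=\lfloor n^{\varepsilon/3}\rfloor$ elements, hidden from the algorithm.

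The expected number of queries inside $U$ is at most $8Qm^2/n^2=o(1)$. The expected number that touch $U$ is at most $16Qm/n$. So for large $n$, all of the following hold with probability at least $1/2$:

- The clustering is balanced and is recovered correctly.
- No query lies inside $U$.
- At most $160Qm/n$ queries touch $U$.

We now solve $m$ copies of the search problem, one for each $u\in U$. Draw $U$ and the labels outside $U$ ourselves, and let the good arm of copy $u$ be the label of $u$. Simulate the queries that avoid $U$. Answer a query $\{u,v\}$ with $u\in U$ and $v\notin U$ by pulling, in copy $u$, the arm given by the label of $v$. Give up if a query inside $U$ is requested. Until then, the simulation is exact and preserves rounds.

Every balanced cluster has more than $m$ elements, so it contains an element whose label we know. A correct clustering therefore reveals all $m$ good arms. Lemma 4 with $H=\sqrt m$ gives
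$$\frac12\exp\Big(-\frac{160\lambda Qm}{nkH}\Big)\le\exp\Big(-\frac{m\beta_r}{4H}\Big).$$
Since $H/m=o(1)$ and $\beta_r\ge1/100$, we conclude that $Q=\Omega(nk\beta_r(k,H)/\delta^2)$.

It remains to replace $H$ by $n$. For $x,y\ge1$ and $0<\eta\le1$, the inequality $x\ge\eta y$ implies $\log x\ge\eta\log y$. Starting from $\log H\ge(\varepsilon/7)\log n$, we obtain $\log^{(j)}H\ge(\varepsilon/7)\log^{(j)}n$ for every $j$. As $k\le n$, Lemma 1 now gives $k\beta_r(k,H)=\Omega(k\Lambda_r+\log n)$. $\square$

## 3 Algorithms

We first match Theorem 1 without regard to running time. We then replace the one inefficient step.

### 3.1 Information-Theoretic Optimal Algorithm

**Theorem 2.** *For every $r\ge1$, there is a randomized $r$-round algorithm that makes $O(n(k\Lambda_r+\log n)/\delta^2)$ queries and recovers any balanced clustering with high probability.*

**Corollary 1.** *Let $k\ge\log n$, and let $\kappa$ be a sufficiently large constant. The least number of rounds in which balanced clusterings can be recovered with $\kappa nk/\delta^2$ queries is $\frac12(\log^*n)^2\pm O_\kappa(\log^*n)$.*

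*Proof.* For the upper bound, use Theorem 2 with $r=T_{\log^*n}$. Conversely, if $T_j\le r<T_{j+1}$, then Theorem 1 forces $\log^{(j)}k=O_\kappa(1)$. Since $k\ge\log n$, this gives $j\ge\log^*n-O_\kappa(1)$. $\square$

Like the algorithms of [7], ours clusters a small sample and compares the other elements with it. Put
$$\ell=20\lceil2400\,\delta^{-2}\log n\rceil.$$
The following lemma is a version of the recovery guarantee in [7, Theorem 2]. Appendix A proves it in the form we need.

**Lemma 5.** *Fix any clustering and any $S\subseteq V$. Given the answers to all pairs in $S$, one can compute, with high probability, exactly those sets $V_i\cap S$ that have at least $\ell$ elements. The running time is $n^{O(\ell)}$.*

**The search procedure.** We describe the placement of one element in the language of arms. Each sweep below is an elimination scheme of the kind used in [1]. Verifying a candidate and retrying on failure is an idea from [6, 11].

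Let $T_j\le r<T_{j+1}$. Set $z=n$ if $r\le T_j+1$, and $z=k$ otherwise. Replace $j$ by $\min\{j,\log^*z\}$, and put $x_i=\log^{(i)}z$ for $1\le i\le j$. Then $x_j=\Lambda_r$, and $x_{i-1}\ge ex_i$ for $2\le i<j$. Consequently,
$$e^{x_1}\ge z,\qquad e^{x_{i+1}}\ge x_i,\qquad\sum_{i\le j}\frac1{x_i}<e,\qquad\sum_{i\le j}x_i<3x_1.\tag{4}$$

A *test at level $x\ge1$* pulls an arm $N(x)=\lceil8x/\delta^2\rceil$ new times. The arm *passes* if the sum is positive. By Hoeffding's inequality, a good arm fails, or a bad arm passes, with probability at most $e^{-4x}$. The analysis will use only that tests are independent and err with probability at most $e^{-3x}$.

A *sweep of depth $i$* takes $i$ rounds. It tests all arms at level $x_i$, then the survivors at level $x_{i-1}$, and so on until level $x_1$. A *scan* tests all arms at level $\log n$ in one round. The procedure is as follows.

1. Run sweeps of depths $j,j-1,\dots,1$, stopping at the first that leaves a survivor. Take any survivor as the candidate.
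2. If $z=n$, output the candidate, if there is one.
3. If $z=k$, test the candidate at level $\log n$ and output it if it passes. If it fails, or there is no candidate, run a scan and output any survivor.

In both cases, the last round that the procedure can reach is a scan.

**Lemma 6.** *On at most $k$ arms, the procedure uses at most $r$ rounds and pulls each arm at most $s:=j\ell$ times. If one arm is good, it makes $O((k\Lambda_r+\log n)/\delta^2)$ pulls in expectation and outputs that arm with probability at least $1-n^{-2}$. If no arm is good, it outputs nothing with probability at least $1-n^{-2}$.*

*Proof.* The procedure takes at most $T_j$ rounds if $z=n$, and at most $T_j+2$ if $z=k$. By (4), a sweep pulls an arm at most $27\delta^{-2}\log n$ times. So an arm receives at most $27(j+2)\delta^{-2}\log n\le s$ pulls in all.

The outcome can be wrong only if a test at level $\log n$ errs. There are at most $(j+2)k$ such tests, so this has probability at most $(j+2)kn^{-3}\le n^{-2}$.

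To bound the number of pulls, we sum the levels of the tests performed and multiply by $9/\delta^2$. In a sweep of depth $i$, a bad arm reaches level $x_l$, for $l<i$, with probability at most $e^{-3x_{l+1}}\le x_l^{-3}$. By (4), the expected sum of levels in this sweep is $O(kx_i+\log n)$.

The sweep loses the good arm with probability at most
$$\sum_{l\le i}e^{-3x_l}\le e^{-2x_i}\sum_{l\le i}\frac1{ex_l}\le e^{-2x_i}.$$
Thus the sweep of depth $i<j$ is run with probability at most $e^{-2x_{i+1}}\le x_i^{-2}$. All sweeps together contribute
$$O(kx_j+\log n)+\sum_{i<j}x_i^{-2}\,O(kx_i+\log n)=O(k\Lambda_r+\log n).$$

Finally, let $z=k$. The expected number of sweeps is $O(1)$, and each leaves a bad survivor with probability at most $ke^{-3x_1}\le k^{-2}$. The last sweep loses the good arm with probability at most $k^{-2}$, and a good candidate fails its test with probability at most $n^{-3}$. So the scan is run with probability $O(k^{-2})$, and step 3 contributes $O(\log n)$. $\square$

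**Algorithm 1.** We cannot spend a round on the sample alone. The first tests are therefore made before the sample has been clustered, and are interpreted afterwards.

*Phase 1: Sampling.* Let $\rho=4ks/n$, which is $o(1)$. Independently put each element in $S_0$ with probability $\rho$, in $S_1$ with probability $\rho$, and in neither set otherwise. Let $S=S_0\cup S_1$.

*Phase 2: The first round.*

1. Query all pairs in $S$.
2. For each $v\notin S$ and $u\in S_0$, query $\{u,v\}$ independently with probability $16kN(x_j)/(\rho n)\le1$.
3. Use Lemma 5 to find the sets $V_a\cap S$.

*Phase 3: Placing the remaining elements.* Run the search procedure for all $v\notin S$ in parallel, with the clusters as arms.

1. For the first test of arm $a$, use $N(x_j)$ of the answers already obtained between $v$ and $V_a\cap S_0$. If there are too few, the arm fails.
2. For each later pull of arm $a$, query $v$ with a member of $V_a\cap S_1$ not yet compared with $v$.
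3. Put $v$ in the cluster that the procedure outputs.

**Analysis.**

*Proof of Theorem 2.* By the Chernoff bound, with high probability $|S_0|,|S_1|\le2\rho n$, and each cluster has at least $\rho n/(4k)\ge s$ members in each of $S_0$ and $S_1$. Fix such samples.

We analyze the ideal run in which the sets $V_a\cap S$ are supplied correctly. By Lemma 5, it agrees with the real run with high probability.

For each $v\notin S$ and each $a$, the number of first-round queries between $v$ and $V_a\cap S_0$ is binomial with mean at least $4N(x_j)$. It is below $N(x_j)$ with probability at most $e^{-N(x_j)}\le e^{-8x_j}$. So the first test errs with probability at most $e^{-4x_j}+e^{-8x_j}\le e^{-3x_j}$. Different tests use different pairs and are independent. Lemma 6 therefore applies, and all elements are placed correctly with probability at least $1-1/n$.

Since $s=O(\delta^{-2}\log^2n)$, assumption (1) bounds the number of pairs in $S$ by $O(k^2s^2)=o(nk/\delta^2)$. Each $v\notin S$ takes at most $32kN(x_j)$ first-round queries in expectation, and $O((k\Lambda_r+\log n)/\delta^2)$ later ones.

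The query counts of different elements are independent and are at most $|S|=O(k\delta^{-2}\log^2n)$. By Hoeffding's inequality, their sum exceeds its mean by $nk/\delta^2$ with probability $o(1)$. Aborting before the stated budget is exceeded makes the query bound hold on every run. $\square$

### 3.2 Computationally Efficient Algorithm

**Theorem 3.** *If $k^3\log^2n\le\delta^2n$, the guarantees of Theorem 2 can be achieved in polynomial time.*

*Proof.* We use Vu's algorithm [10], as stated by Peng and Zhang [9, Section 2.1]. Suppose that $\delta\le\frac12$, and that $M$ elements form $k$ clusters, each of size at least $bM/k$. If $M\ge c_0k^2\log M/(b^2\delta^2)$, for an absolute constant $c_0$, this algorithm recovers the clusters from all pairwise answers in polynomial time, with probability at least $1-M^{-8}$.

Run Algorithm 1 with $\rho=\max\{4ks,\ c_1k^2\delta^{-2}\log n\}/n$, where $c_1$ is a large constant. We still have $\rho=o(1)$. With high probability, $S$ meets the conditions above with $b=1/4$, so Vu's algorithm can replace Lemma 5. If $\delta>\frac12$, first flip the answers inside $S$ at random to reduce their bias to $\frac12$.

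The sample now takes $O(k^2s^2+k^4\delta^{-4}\log^2n)=O(nk/\delta^2)$ queries. The remaining first-round queries have a binomial total with the same bound on its mean as before, so the Chernoff bound controls them. Each element makes at most $ks$ later queries, and the rest of the analysis is unchanged. $\square$

## 4 Clusters of Arbitrary Sizes

We now drop the balance condition. As in [7], the goal is to recover all clusters above a logarithmic size.

**Theorem 4.** *For every $r\ge1$, there is a randomized $(r+2)$-round algorithm that makes $O(n(k\Lambda_r+\log n)/\delta^2)$ queries and has the following guarantee. On any clustering with at most $k$ clusters, it outputs exactly the clusters of size at least $\ell$, with high probability.*

The plan is to cluster a sample, compare every element with it, and query all pairs among the elements left over. We recall this three-round pattern, for a perfect oracle, from work of Chakrabarty, Dudeja and Saulpic, and claim no novelty for it.

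*Proof.* We again analyze the ideal run in which every decoded set is correct. In that run, Lemma 5 is applied only to sets determined by the clustering and the random samples, so it applies as stated. Pairs queried earlier are looked up.

*Case 1: $r\le2$.* In round 1, sample elements at rate $\rho_1=\sqrt{k\ell/n}$ and query all pairs in the sample. Call the sets returned by Lemma 5 *seeds*. By the Chernoff bound, with high probability every cluster without a seed has fewer than $2\ell/\rho_1$ elements.

In round 2, scan every other element against the seeds. With high probability, this recovers the seeded clusters and leaves exactly the union $W$ of the others. We have $|W|\le2\sqrt{nk\ell}$. In round 3, query all pairs in $W$ and apply Lemma 5. Each round uses $O(nk\ell)$ queries.

*Case 2: $r\ge3$.* Draw independent samples $S$ and $S'$ at rates $\rho_1=\delta^{-1}\sqrt{k/n}$ and $\rho_2=1/\log^2n$.

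1. In round 1, query all pairs in $S$. The sets $V_i\cap S$ of size at least $s$ are the *first seeds*. Let $W$ be the union of the clusters without one.
2. In round 2, scan the unassigned elements of $S'$ against the first seeds. This identifies $S'\cap W$.
3. In round 3, query all pairs in $S'\cap W$. The sets returned by Lemma 5 are the *second seeds*.
4. Starting in round 2, run the search procedure against the first seeds for every unassigned element outside $S'$. Postpone its final scan to round $r+1\ge4$, and include the second seeds in that scan.
5. In round $r+2$, query all pairs among the elements still unassigned, and apply Lemma 5.

By a union bound, with high probability no test at level $\log n$ errs. Steps 2 and 4 then recover every seeded cluster. The set left in step 5 is exactly the union $W'$ of the clusters without a seed of either kind, and step 5 finds those of size at least $\ell$.

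By the Chernoff bound, with high probability
$$|W|\le\frac{2ks}{\rho_1}=O\Big(\frac{\sqrt{nk}\,\log^2n}{\delta}\Big),\qquad |W'|\le\frac{2k\ell}{\rho_2}=O\Big(\frac{k\log^3n}{\delta^2}\Big).$$
Likewise, $|S|$ and $|S'\cap W|$ are $O(\sqrt{nk}/\delta)$, and $|S'|=O(n/\log^2n)$. By (1), steps 1, 2, 3 and 5 therefore use $O(nk/\delta^2)$ queries.

In step 4, each element of $W$ uses at most $ks$ queries, and $|W|ks=o(nk/\delta^2)$ by (1). Every other element has a good arm among the first seeds, and its final scan involves at most $k$ arms. The bound of Lemma 6 thus applies to it. The total concentrates as in the proof of Theorem 2. $\square$

Balanced clusters have more than $\ell$ elements, so Theorem 1 also applies to this problem. Hence Corollary 1 holds for arbitrary cluster sizes.

For $k\ge n^\varepsilon$, Theorems 1 and 4 also match whenever $T_j+2\le r<T_{j+1}$. For example, five rounds take $\Theta(nk\log\log n/\delta^2)$ queries, and eight or nine rounds take $\Theta(nk\log\log\log n/\delta^2)$. For unbalanced clusterings with $r\in\{T_j,T_j+1\}$, we do not determine the exact order.

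## References

[1] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

[2] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. *COLT*, 2025. arXiv:2505.05009.

[3] A. Del Pia, M. Ma and C. Tzamos. Clustering with queries under semi-random noise. *COLT*, 2022. arXiv:2206.04583.

[4] A. Drucker. Improved direct product theorems for randomized query complexity. *Computational Complexity* 21, 2012.

[5] K. G. Larsen, M. Mitzenmacher and C. Tsourakakis. Clustering with a faulty oracle. *WWW*, 2020.

[6] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.

[7] A. Mazumdar and B. Saha. Clustering with noisy queries. *NIPS*, 2017. arXiv:1706.07510.

[8] C. S. Mukherjee, P. Peng and J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. *NeurIPS*, 2023. arXiv:2202.08522.

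[9] P. Peng and J. Zhang. Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle. *COLT*, 2021. arXiv:2106.10374.

[10] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combinatorics, Probability and Computing* 27, 2018.

[11] J. Xia and Z. Huang. Optimal clustering with noisy queries via multi-armed bandit. *ICML*, 2022. arXiv:2207.05376.

## Appendix A: Proof of Lemma 5

Let $g=\ell/20$. Put $\omega(u,u)=0$ and $\omega(X,Y)=\sum_{u\in X,\,v\in Y}\omega(u,v)$. Call each set $V_i\cap S$ a *block*.

**Claim 1.** *With high probability, all $X,Y\subseteq S$ with $|X|,|Y|\ge g$ satisfy*
$$|\omega(X,Y)-\mathbb E\,\omega(X,Y)|\le\delta|X||Y|/10.$$

*Proof.* Each answer has coefficient at most $2$ in $\omega(X,Y)$, and the squared coefficients sum to at most $2|X||Y|$. By Hoeffding's inequality, a given pair of sets fails with probability at most
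$$2e^{-\delta^2|X||Y|/400}\le2n^{-3(|X|+|Y|)}.$$
Here we used $|X||Y|\ge g(|X|+|Y|)/2$. There are at most $n^{|X|+|Y|}$ pairs of sets with given sizes, so a union bound completes the proof. $\square$

**Claim 2.** *With high probability, every block $K$ with $|K|\ge12g$ satisfies $\omega(K,K)>\omega(Y,Y)$ for all $Y\subseteq S$ with $1\le|Y\triangle K|\le4g$.*

*Proof.* Let $d=|Y\triangle K|$. The quantity $\frac12(\omega(K,K)-\omega(Y,Y))$ is a sum of at most $2d|K|$ independent signs. At least $d(|K|-4g)$ of them correspond to pairs between $Y\triangle K$ and $Y\cap K$, and each of these has mean $\delta$. There are at most $d^2/2\le2gd$ others, each with mean at least $-\delta$.

The sum therefore has mean at least $\delta d|K|/2$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-\delta^2d|K|/16}\le n^{-3d}$. Take a union bound over $d\ge1$, at most $n$ blocks, and at most $n^d$ sets $Y$ for each block. $\square$

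Call a set $X\subseteq S$ *heavy* if $|X|=\ell$ and $\omega(X,X)\ge0.85\,\delta\ell^2$. For each heavy $X$, the decoder does the following.

1. Form $X'=\{v\in S:\omega(\{v\},X)>0\}$.
2. Find a set $X''\subseteq S$ that maximizes $\omega(X'',X'')$ subject to $|X''\triangle X'|\le2g$.
3. Output $X''$ if $|X''|\ge\ell$.

Duplicates are removed. The running time is $n^{O(\ell)}$.

Assume that both claims hold, and let $X$ be heavy. Let $K$ be the block containing the largest fraction $\alpha$ of $X$. Then $\mathbb E\,\omega(X,X)\le(2\alpha-1)\delta\ell^2$, so Claim 1 gives $\alpha\ge7/8$. In particular, $|K|\ge12g$.

The mean of $\omega(\{v\},X)$ is now at least $\delta\ell/2$ for $v\in K$, and at most $-\delta\ell/2$ for $v\notin K$. If either $K\setminus X'$ or $X'\setminus K$ had at least $g$ elements, that set together with $X$ would violate Claim 1. Hence $|X'\triangle K|<2g$. So $K$ is feasible in step 2, and every feasible set differs from $K$ in at most $4g$ elements. Claim 2 gives $X''=K$.

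Every output is thus a block of size at least $\ell$. Conversely, by Claim 1, every $\ell$-element subset of such a block is heavy, so every such block is output. $\square$
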